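# Shrinking the Neighbourhood of the Polyak Stepsize: Aggregated Surrogates and Matching Negative Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona and D'Orazio proved that the capped stochastic Polyak stepsize adapts to the smoothness of any non-negative convex surrogate loss, but only up to a neighbourhood of the optimum. We determine how small this neighbourhood can be made without giving up the adaptivity. Our algorithm aggregates Polyak steps, using one loss value and one subgradient per sample and no problem constants. On Lipschitz losses it keeps the original rate and divides the whole neighbourhood by $\sqrt T$, with no logarithmic factor. For Hölder exponent $\nu$, the cap $\gamma$ enters the neighbourhood only through $\gamma T^{-(1-\nu)/(1+\nu)}$. We prove that this dependence is optimal among all algorithms that are as fast as the Polyak stepsize under interpolation. In particular, the worst-case neighbourhood can be made to vanish if and only if $\nu<1$.

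## 1 Introduction

The best stepsize for stochastic gradient descent depends on quantities that are rarely known, such as the smoothness of the losses and the distance to a solution. Polyak-type rules [1] replace this knowledge with loss values.

Let $h(\cdot,\xi)\ge0$ be convex, let $x^\star$ minimize $H(x)=\mathbb E[h(x,\xi)]$, and write $h_t=h(\cdot,\xi_t)$ for i.i.d. samples $\xi_t$. Typically, $h$ is a loss minus a known lower bound on it. The generalized Polyak stepsize with cap $\gamma>0$ is
$$
x_{t+1}=x_t-\min\Big\{\frac{h_t(x_t)}{\|g_t\|^2},\gamma\Big\}g_t,\qquad g_t\in\partial h_t(x_t). \tag{1}
$$
Put $R=\|x_1-x^\star\|$ and $H^\star=H(x^\star)$. For $G$-Lipschitz losses, Orabona and D'Orazio [2, Theorem 3] prove
$$
\frac1T\sum_{t=1}^T\mathbb E[H(x_t)]-H^\star\le\frac{R^2}{\gamma T}+\frac{GR}{\sqrt T}+H^\star+G\sqrt{2\gamma H^\star}, \tag{2}
$$
and they give analogues for smooth and Hölder-smooth losses. The first two terms require no knowledge of $G$ or $R$ and contain no logarithm. The last two form the *neighbourhood of convergence*. A sharper analysis cannot remove it, because the same paper shows that (1) can fail to converge when $H^\star>0$. This leads to our question: *how much of the neighbourhood is forced by the adaptivity itself?*

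**Contributions.** We give an algorithm with the same oracle and the same parameter $\gamma$ that improves (2), up to an absolute constant, to
$$
\frac{R^2}{\gamma T}+\frac{GR}{\sqrt T}+\frac{H^\star}{\sqrt T}+\min\Big\{\frac{\gamma G^2}{T},\ G\sqrt{\frac{\gamma H^\star}{T}}\Big\}. \tag{3}
$$
Neither the domain nor the iterates are assumed bounded. The same algorithm has a logarithm-free guarantee with a vanishing neighbourhood for every Hölder exponent $\nu<1$ (Theorem 3).

We then prove two negative results. The $\gamma$-dependent part of our neighbourhood is optimal for every $\nu\in[0,1]$ (Theorem 4). In the smooth case this means that no equally adaptive method improves the term $\gamma LH^\star$ of [2]. Moreover, the term $H^\star/\sqrt T$ in (3) cannot be replaced by one of smaller order (Proposition 1).

## 2 Related Work

**Polyak stepsizes.** Update (1) covers ALI-G [3], $\mathrm{SPS}_{\max}$ [4] and $\mathrm{SPS}^\ell_{\max}$ [5], and it is a proximal step on a truncated linear model [6]. Recent work studies its stability [7], and the tightness and universality of Polyak steps with an exact optimal value or interpolation [8]. DecSPS [5] and AdaSPS [9] converge exactly, but their convex rates assume bounded iterates. $\mathrm{SPS}_+$ [10] needs every sample's loss at the solution. In the deterministic case, a lower bound on the optimal value suffices at a logarithmic cost [11].

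**Parameter-free learning.** The closest upper bound outside the Polyak literature is due to Cutkosky and Mhammedi [12]; see [13, 14] for later work in this setting. In our notation their regret is
$$
\tilde O\Big(R\sqrt{\textstyle\sum_t\|g_t\|^2}+R^2/\gamma+\gamma\max_t\|g_t\|^2\Big).
$$
This already gives exact convergence on Lipschitz losses. It does not imply (2), however. It has logarithmic factors that depend on initial guesses of the scale, and its last term grows with $\gamma$ even when $H^\star=0$. Theorem 2 removes both drawbacks for non-negative losses. Truncated models were previously used for parameter-free learning in [15].

**The price of adaptivity.** Carmon and Hinder [16] show that an unknown $R$ costs a logarithmic factor over $GR/\sqrt T$ in expectation. Bound (3) shows that an additive $H^\star/\sqrt T$ can be paid instead. Lawrence et al. [17] avoid the logarithm in a different model, with a known Lipschitz constant, guarantees in probability, and unrestricted access to each sample. Our lower bounds adapt the rare-sample and biased-coin constructions of [16]; see also [18, 19].

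**Tools.** We use the Prod update [20] with asymmetric initial weights, as in [21, 22], and chain two-expert combinations, as in [23]. Running all experts on surrogates built from one gradient follows MetaGrad [24]. The treatment of unexpectedly large gradients follows [25], and the gradient correction for a constraint is from [26]. The main new ingredient is a variance bound, derived from non-negativity, that makes the cost of aggregation summable over scales.

## 3 Definitions and Notation

We translate the problem so that $x_1=0$. Norms are Euclidean, $\Pi_r$ is the projection onto $\{\|x\|\le r\}$, and $(a)_+=\max\{a,0\}$. For $a>0$, $\lceil a\rceil_2$ is the smallest $2^i\ge a$ with $i\in\mathbb Z$. The symbols $\lesssim$ and $C$ stand for absolute constants only.

**Definition 1.** Let $\nu\in[0,1]$. A convex $h:\mathbb R^d\to\mathbb R_{\ge0}$ is *$(L,\nu)$-self-bounded* if $\|g\|^{1+\nu}\le L\,h(x)^\nu$ for all $x$ and all $g\in\partial h(x)$.

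For $\nu=0$ this means $L$-Lipschitz. A non-negative convex $L/2$-smooth function satisfies it with $\nu=1$. The Hölder condition of [2] implies it with $L=(1+1/\nu)^\nu L_\nu$.

Our algorithm takes a horizon $T$, a cap $\gamma>0$ and a tolerance $\varepsilon\in[T^{-1/2},1]$. The default is $\varepsilon=T^{-1/2}$. The analysis uses
$$
\theta=\frac{\nu}{1+\nu},\qquad \lambda=\ln^2(e/\varepsilon),\qquad \Lambda=\min\{\lambda,(1-\nu)^{-3}\},
$$
with $0^{-3}=\infty$. Given $g_1,\dots,g_T$, let $G_t=\max_{i\le t}\|g_i\|$ and $V_t=\sum_{i\le t}\|g_i\|^2$, with $G_0=V_0=0$. Also let
$$
N=\Big(\sum_{t\le T}\|g_t\|^{1/\theta}\Big)^{\theta},\qquad A=T^{1/2-\theta}N,\qquad W_n=\min\{\lambda\sqrt{V_n},(1-\nu)^{-3}A\},
$$
where $N=G_T$ if $\nu=0$. Comparison of norms gives, for $n\le T$,
$$
G_T\le N,\qquad \sqrt{V_T}\le A,\qquad G_n\le\sqrt{V_n}\le W_n\le\Lambda A .
$$

## 4 Polyak Steps Can Be Aggregated Without Logarithms

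We first consider an online problem in which gradients cannot grow abruptly. In round $t$ the learner chooses $z_t$. It then receives a number $\ell_t\ge0$ and vectors $g_t,\tilde g_t$ with
$$
\|\tilde g_t\|\le\min\{\|g_t\|,2G_{t-1}\}. \tag{4}
$$
Its loss function is the truncated surrogate
$$
m_t(x)=\big(\ell_t+\langle\tilde g_t,x-z_t\rangle\big)_+ .
$$
Thus $m_t(z_t)=\ell_t$, and we write $S_t=\sum_{i\le t}\ell_i$.

The algorithm has two components. The first is the capped Polyak step, for which the following inequality is standard.

**Lemma 1.** *Let $m(x)=(c+\langle g,x\rangle)_+$, $\Gamma>0$, and $y^+=\Pi_r(y-\min\{m(y)/\|g\|^2,\Gamma\}g)$, with $y^+=y$ if $g=0$. For $\|u\|\le r$,*
$$
m(y)-m(u)\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\Gamma}+\frac\Gamma2\|g\|^2 .
$$

*Proof.* Assume $g\ne0$ and write the stepsize as $\mu\Gamma$ with $\mu\in[0,1]$. Then $m(u)\ge\mu(m(y)+\langle g,u-y\rangle)$ and $(1-\mu)m(y)=(1-\mu)\mu\Gamma\|g\|^2$. Expanding the square gives
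$$
\mu\langle g,y-u\rangle\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\Gamma}+\frac{\mu^2\Gamma}2\|g\|^2.
$$
Combine these relations and use $\mu-\mu^2/2\le1/2$. ∎

The second component, which we call a *gate*, mixes an input point with an expert, giving the expert weight $p_t$. Below, $a_t$ is the loss of the input minus the loss of the expert.

**Lemma 2.** *Let $\eta>0$, $p_1\in(0,1]$, $\eta|a_t|\le1/2$, and $p_{t+1}=\min\{1,p_t(1+\eta a_t)\}$. Define $c_t$ by $p_{t+1}=p_t(1+\eta c_t)$, so that $c_t$ lies between $0$ and $a_t$. Over any initial segment of rounds,*
$$
-\sum_t p_ta_t\le\frac{p_1}\eta, \tag{5}
$$
$$
\sum_t(1-p_t)a_t\le\frac{\ln(1/p_1)}\eta+\eta\sum_tc_ta_t, \tag{6}
$$
$$
\sum_t|c_t|\le\frac{2\ln(1/p_1)}\eta+4\sum_t(-a_t)_+ . \tag{7}
$$

*Proof.* Summing $p_{t+1}-p_t\le\eta p_ta_t$ gives (5).

Let $\Phi(p)=p-1-\ln p\in[0,\ln(1/p)]$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\Phi(p_t)-\Phi(p_{t+1})\ge\eta(1-p_t)c_t-\eta^2c_t^2 .
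$$
If $c_t\ne a_t$, then $p_{t+1}=1$, so $a_t>c_t\ge0$ and $1-p_t=\eta p_tc_t\le\eta c_t$. Hence $(1-p_t)(a_t-c_t)\le\eta c_t(a_t-c_t)$ in all cases. It follows that $\eta(1-p_t)a_t\le\Phi(p_t)-\Phi(p_{t+1})+\eta^2c_ta_t$, which sums to (6).

Finally, $\sum_t\ln(1+\eta c_t)\le\ln(1/p_1)$, and $\ln(1+x)\ge|x|/2-2(-x)_+$ for $|x|\le1/2$. This gives (7). ∎

**Algorithm 1 (Aggregated Polyak steps).**

1. *Phases.* A phase starting in round $\tau$ sets $v=\sqrt{V_{\tau-1}}$. It ends after the first round $t$ with $V_t>4v^2$.

2. *Epochs.* Each phase is divided into epochs. An epoch starting in round $\tau$ sets $s$ to the sum of the $\ell_i$ observed so far in the phase. It ends as soon as this sum exceeds $2s$, or when the phase ends. If $sv=0$, play $z_t=0$ throughout the epoch. Otherwise set
$$
r_-=\Big\lceil\min\Big\{\frac{\varepsilon s}{128v},\sqrt{\gamma S_{\tau-1}}\Big\}\Big\rceil_2,\qquad
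r_+=\Big\lceil\min\Big\{\frac sv,\sqrt{\gamma S_{\tau-1}}\Big\}\Big\rceil_2 .
$$
Let $\delta=r_-v$, $K=\log_2(r_+/r_-)$, and $r_k=2^kr_-$ for $0\le k\le K$.

3. *Experts.* Keep a point $y^r$ for each $r\in\{r_0,\dots,r_K\}$. It is inherited if radius $r$ was used in the preceding epoch of the same phase, and starts at $0$ otherwise. After round $t$, update it as in Lemma 1 with $m=m_t$, radius $r$ and cap $\Gamma=r/v$.

4. *Gates.* At the start of the epoch, create a gate $(k,j)$ for each $1\le k\le K$ and $0\le j\le k+4$, with rate $\eta=1/(2^j\delta)$ and weight $p=2^{-k-2j}$. If $8\eta r_kG_{t-1}>1$ at the start of round $t$, close the gate by setting $p=0$ for the rest of the epoch.

5. *Prediction.* Start from $w=y^{r_0}$ and visit the gates in lexicographic order. Gate $(k,j)$ replaces its input $w$ by $(1-p)w+py^{r_k}$. The final point is $z_t$. After the round, each open gate updates $p$ as in Lemma 2, with $a_t=m_t(w)-m_t(y^{r_k})$ evaluated at the two points it mixed.

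Since $2^K\le256/\varepsilon$, a round takes $O(\ln^2(e/\varepsilon))$ vector operations. The algorithm does not use $\nu$.

**Theorem 1.** *Under (4), for every $n\le T$, $\nu\in[0,1]$ and $u\in\mathbb R^d$ with $R=\|u\|$, Algorithm 1 satisfies*
$$
S_n-\sum_{t\le n}m_t(u)\le\frac\varepsilon2S_n+C\Big(\frac{R^2}\gamma+RW_n\Big).
$$

The proof is in Appendix A. The idea is that an expert matters only if it beats the algorithm. Since the surrogates are non-negative, (7) then bounds $\sum_t|c_t|$ by a multiple of the algorithm's own loss, whatever the expert's radius $r$. The variance in (6) therefore grows like $r^{1+\nu}$ instead of $r^2$. For $\nu<1$, this polynomial saving absorbs the logarithm of the initial weight.

## 5 Shrinking the Neighbourhood: Online and Stochastic Settings

To enforce (4), we discard rounds with unexpectedly large gradients. The cost of such a round is proportional to the norm of the iterate. We therefore confine the iterates to a ball that grows only when the gradients push against its boundary.

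**Algorithm 2.** Set $Q_0=0$. For $t=1,\dots,T$:

1. Get $z_t$ from Algorithm 1. Set $\rho_t=\gamma Q_{t-1}$ and $x_t=\Pi_{\rho_t}(z_t)$.
2. Observe $h_t(x_t)$ and $g_t\in\partial h_t(x_t)$.
3. If $\|g_t\|>2G_{t-1}$, *discard* the round: set $q_t=\ell_t=0$ and $\tilde g_t=0$.
4. Otherwise *keep* it. Let $e_t=z_t/\|z_t\|$ if $\|z_t\|>\rho_t$, and $e_t=0$ if not. Set
$$
q_t=(-\langle g_t,e_t\rangle)_+,\qquad \tilde g_t=g_t+q_te_t,\qquad \ell_t=h_t(x_t)+q_t\rho_t .
$$
5. Send $(\ell_t,g_t,\tilde g_t)$ to Algorithm 1 and set $Q_t=Q_{t-1}+q_t$.

**Lemma 3.** *For convex $h_t\ge0$, condition (4) holds in every round, and $m_t(u)\le h_t(u)+q_t\|u\|$ in every kept round.*

*Proof.* In a kept round, $\tilde g_t$ is either $g_t$ or its projection onto $e_t^\perp$. This gives (4), which is trivial in discarded rounds. Also $\langle\tilde g_t,e_t\rangle\ge0$, so $\langle\tilde g_t,x_t-z_t\rangle\le0$. Using $q_t\langle e_t,x_t\rangle=q_t\rho_t$,
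$$
\ell_t+\langle\tilde g_t,u-z_t\rangle\le h_t(x_t)+\langle g_t,u-x_t\rangle+q_t\langle e_t,u\rangle\le h_t(u)+q_t\|u\| .
$$
The right side is non-negative, so it also bounds the positive part of the left side. ∎

Theorem 1 and Lemma 3 lead to a regret bound for arbitrary losses, proved in Appendix B.

**Theorem 2.** *Let $h_1,\dots,h_T:\mathbb R^d\to\mathbb R_{\ge0}$ be convex. For every $\nu\in[0,1]$ and $u\in\mathbb R^d$, with $R=\|u\|$ and $U=\sum_th_t(u)$, Algorithm 2 satisfies*
$$
\sum_{t=1}^Th_t(x_t)-U\lesssim\varepsilon U+\frac{R^2}\gamma+\Lambda RA+\min\big\{\gamma G_T^2,\ G_T\sqrt{\gamma U}\big\}.
$$

### 5.1 Stochastic Setting

Define the neighbourhood function and the effective cap by
$$
\Psi(\gamma,B)=\min\Big\{\gamma L^{\frac2{1+\nu}}B^{2\theta},\ L(\gamma B)^{\frac{1+\nu}2}\Big\},\qquad
\gamma_T=\gamma\,T^{-\frac{1-\nu}{1+\nu}} .
$$
The following is our main result. Its proof is also in Appendix B.

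**Theorem 3.** *Let $h(\cdot,\xi)$ be almost surely $(L,\nu)$-self-bounded, and let the samples be i.i.d. For any $u$ with $H(u)<\infty$, put $R=\|u\|$ and $\sigma=L^{1/(1+\nu)}H(u)^\theta$. Algorithm 2 satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E[H(x_t)]-H(u)\lesssim
\frac{R^2}{\gamma T}+L\Big(\frac{\Lambda R}{\sqrt T}\Big)^{1+\nu}+\frac{\Lambda\sigma R}{\sqrt T}+\varepsilon H(u)+\Psi\big(\gamma_T,H(u)\big).
$$
*By convexity, the same bound holds for the average iterate.*

For comparison, the bounds on the average loss in [2, Theorem 3 and Appendix D] are of order
$$
\frac{R^2}{\gamma T}+L\Big(\frac R{\sqrt T}\Big)^{1+\nu}+H^\star+L(\gamma H^\star)^{\frac{1+\nu}2}. \tag{8}
$$
Take $u=x^\star$. Young's inequality gives $\sigma R/\sqrt T\le L(R/\sqrt T)^{1+\nu}+H^\star$, and we obtain the following.

- **Lipschitz losses.** Here $\Lambda=1$, and the default $\varepsilon$ gives (3).
- **Hölder exponent $\nu<1$.** Here $\Lambda\le(1-\nu)^{-3}$. With the default $\varepsilon$, the bound never exceeds (8) by more than a factor depending only on $\nu$, and it tends to zero as $T\to\infty$.
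- **All exponents, including smooth losses.** With $\varepsilon=1$ we have $\Lambda=1$. This recovers (8) up to an absolute constant, with $\gamma_T$ in place of $\gamma$ in the last term.

**Remark 1.** Suppose $h(x,\xi)=f(x,\xi)-c(\xi)$ for an integrable lower bound $c(\xi)$, as in $\mathrm{SPS}_{\max}$ and $\mathrm{SPS}^\ell_{\max}$. Then $H$ and $F=\mathbb E[f(\cdot,\xi)]$ differ by a constant, so Theorem 3 bounds the suboptimality of $F$ itself.

**Remark 2.** If a Lipschitz constant $G$ is known, $\gamma$ is unnecessary. Run Algorithm 1 with horizon $T+1$ and $\gamma=\infty$. Start with one fictitious round in which $\ell=0$, $\tilde g=0$ and $\|g\|=G$, and afterwards use $x_t=z_t$, $\ell_t=h_t(x_t)$ and $\tilde g_t=g_t$. Then (4) holds and $m_t\le h_t$, so Theorem 1 gives the rate $O((GR+H^\star)/\sqrt T)$.

## 6 The Remaining Neighbourhood Is Unavoidable

In this section an algorithm may be randomized, may know $T$, $\gamma$ and $\nu$, and may inspect its $T$ sampled functions completely. We denote its output by $\hat x$.

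**Definition 2.** An algorithm is *$C_0$-fast under interpolation* if, for every $L'>0$ and every one-dimensional problem with $(L',\nu)$-self-bounded losses and $H(x^\star)=0$,
$$
\mathbb E[H(\hat x)]\le C_0\Big(\frac{|x^\star|^2}{\gamma T}+L'\Big(\frac{|x^\star|}{\sqrt T}\Big)^{1+\nu}\Big).
$$

The average iterate of (1) has this property with an absolute $C_0$. So does that of Algorithm 2, with $C_0\lesssim\Lambda^2$.

**Theorem 4 (Optimality of the effective cap).** *Let $\nu\in[0,1]$, $L,\gamma,B>0$, $C_0\ge1$ and $T\ge(1024C_0)^2$. Suppose $\Psi(\gamma_T,B)\ge B/\sqrt T$. There is a distribution on three $(L,\nu)$-self-bounded functions on $\mathbb R$, each with minimum zero, such that $x^\star=x_1=0$, $B/2\le H^\star\le B$, and every algorithm that is $C_0$-fast under interpolation has*
$$
\mathbb E[H(\hat x)]-H^\star\gtrsim C_0^{-2}\,\Psi(\gamma_T,B).
$$

The hypothesis on $\Psi$ excludes only the regime where the term $\varepsilon H^\star$ of Theorem 3 already dominates it. For $\nu=1$ we have $\Psi(\gamma_T,B)=\gamma LB$, which does not decrease with $T$.

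*Proof.* Let $\varphi(x)=(1-x)_+^2$ for $x\ge0$ and $\varphi(x)=1-2x$ for $x<0$. With $w=\min\{1,(1-x)_+\}$ we have $\varphi'=-2w$ and $\varphi\ge w^2$. Hence $\varphi$ is convex and $|\varphi'|^{1+\nu}\le4\varphi^\nu$. By scaling, $\alpha\varphi(\pm x/r)$ is $(4\alpha/r^{1+\nu},\nu)$-self-bounded for all $\alpha,r>0$.

Put $\sigma=L^{1/(1+\nu)}B^\theta$ and choose
$$
r=\frac{\min\{\gamma\sigma T^\theta,\sqrt{\gamma TB}\}}{256C_0},\qquad
\alpha=\frac{16C_0r^2}{\gamma T}=\frac{\min\{\gamma_T\sigma^2,B\}}{4096C_0}.
$$
The hypotheses, together with $\alpha/r\le\sigma T^{\theta-1}/16$, give
$$
\frac B{4T}\le\alpha\le\frac B2,\qquad \Big(\frac\alpha r\Big)^{1+\nu}\le\frac{LB^\nu}{16^{1+\nu}T}. \tag{9}
$$
Let $p=1/(4T)$ and $b=Br/(2(1-2p)\alpha)$. Draw
$$
f_0(x)=\alpha\varphi(x/r),\qquad f_1(x)=2TB\,\varphi(-x/b),\qquad f_2(x)=\tfrac L4|x|^{1+\nu}
$$
with probabilities $1-2p$, $p$ and $p$. By (9), their self-boundedness constants are at most $\frac L{4T}(B/\alpha)^\nu$, $8^{-\nu}L$ and $(1+\nu)^{1+\nu}L/4$, respectively. All three are at most $L$.

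The choice of $b$ ensures $(1-2p)f_0'(0)+pf_1'(0)=0$. Thus $0$ minimizes $H$, and $H^\star=(1-2p)\alpha+B/2\in[B/2,B]$. For $x\ge r/2$, the function $f_0$ exceeds its tangent at $0$ by at least $\alpha/4$. Therefore
$$
H(x)-H^\star\ge\frac\alpha8+\frac{Lr^{1+\nu}}{64T}\qquad(x\ge r/2). \tag{10}
$$

Now consider the problem in which every sample is $f_0$. It has zero loss at $r$, so Definition 2 gives
$$
\mathbb E[f_0(\hat x)]\le\alpha/16+4C_0\alpha/\sqrt T\le\alpha/8.
$$
Since $f_0\ge\alpha/4$ on $(-\infty,r/2]$, we have $\hat x>r/2$ with probability at least $1/2$.

In the three-function problem, all samples equal $f_0$ with probability $(1-2p)^T\ge1/2$. The expected gap is therefore at least one quarter of the right side of (10). If $\gamma_T\sigma^2\le B$, the first term there is $\gtrsim\gamma_T\sigma^2/C_0$. Otherwise $r=\sqrt{\gamma TB}/(256C_0)$, and the second term is $\gtrsim L(\gamma_TB)^{(1+\nu)/2}/C_0^2$. ∎

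The other part of the neighbourhood in (3) is the price of having no logarithm.

**Proposition 1.** *Fix $G,\gamma>0$, $C_0\ge1$ and numbers $\varepsilon_T\ge0$. Suppose that, for every $T$, an algorithm guarantees*
$$
\mathbb E[H(\hat x)]-H^\star\le C_0\Big(\frac{R^2}{\gamma T}+\frac{GR}{\sqrt T}+\frac{\gamma G^2}T\Big)+\varepsilon_TH^\star
$$
*on all problems with non-negative convex $G$-Lipschitz losses. Then $\liminf_T\sqrt T\,\varepsilon_T>0$.*

*Proof.* Put $r=\gamma GT^{1/4}$ and $b=16C_0/\sqrt T$. It suffices to consider $T$ with $b^2\le1/2$ and $\varepsilon_T\le T^{-1/2}$. Under $P_\pm$, the loss is $G|x-r|$ with probability $(1\pm b)/2$ and $G|x|$ otherwise. The minimizers are $r$ and $0$ respectively, and $H^\star\le Gr/2$. An output on the wrong side of $r/2$ has gap at least $bGr/2$.

Under $P_+$ the guaranteed gap is at most $4C_0Gr/\sqrt T=bGr/4$, so $P_+(\hat x>r/2)\ge1/2$. The likelihood ratio of $T$ samples has second moment $(1+4b^2/(1-b^2))^T\le e^{2048C_0^2}$ under $P_-$. By the Cauchy–Schwarz inequality, $P_-(\hat x>r/2)\ge e^{-2048C_0^2}/4$. The guarantee under $P_-$, where $R=0$, now yields
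$$
2C_0e^{-2048C_0^2}\,T^{-1/2}\le C_0T^{-5/4}+\varepsilon_T/2 .
$$
Multiply by $\sqrt T$ and let $T\to\infty$. ∎

## 7 Discussion and Limitations

The neighbourhood in [2] has two different origins. For $\nu<1$ it comes from the particular update, and it can be removed while keeping the adaptive rates. For $\nu=1$ its $\gamma$-dependent part is forced by those rates. This is a worst-case statement: the hard problem in Theorem 4 depends on $T$.

Our algorithm is more elaborate than (1), uses the horizon through $\varepsilon$, and has constants that we did not optimize. With the default tolerance, the bound for $\nu=1$ has polylogarithmic factors, and we do not know the best dependence on $1-\nu$. We do not improve the linear rate under quadratic growth in [2]. Extending the aggregation to that case remains open.

## Appendix A. Proof of Theorem 1

Cut the last phase and epoch at round $n$, and put $\beta=(1-\nu)/2$. In a phase with $v=0$, every $\tilde g_t$ is zero, so $\ell_t=m_t(u)$. We ignore such phases.

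**Preliminaries.** In any other phase, (4) and the stopping rule give
$$
G_{t-1}\le\sqrt{V_{t-1}}\le2v,\qquad\|\tilde g_t\|\le4v,\qquad\sum_{t\in\text{phase}}\|\tilde g_t\|^2\le3v^2+16v^2=19v^2. \tag{11}
$$
The value $v$ more than doubles between phases, and $s$ more than doubles between epochs of a phase. Hence
$$
\sum_{\text{phases}}v\le2\sqrt{V_n},\qquad\sum_{\text{phases}}v^\beta\lesssim\frac{A^\beta}\beta\quad(\beta>0),\qquad\sum_{\text{epochs}}s\le2S_n. \tag{12}
$$
By Lemma 1 and (11), an expert of radius $r\ge R$ that is present throughout an interval $J$ of a phase satisfies
$$
\sum_{t\in J}\big(m_t(y_t^r)-m_t(u)\big)\le2rv+\tfrac{19}2rv\le12rv. \tag{13}
$$

The input of gate $(k,j)$ has norm at most $r_k$. Thus $|a_t|\le2r_k\|\tilde g_t\|\le4r_kG_{t-1}$, and Lemma 2 applies for as long as the gate is open. By convexity, every gate satisfies
$$
m_t(\text{output})\le m_t(\text{input})-p_ta_t=m_t(y_t^{r_k})+(1-p_t)a_t. \tag{14}
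$$
By (5), the sum of $-p_ta_t$ over an epoch and over any set of its gates is at most
$$
\sum_{k\ge1}\sum_{j\ge0}2^{-k-j}\delta=2\delta. \tag{15}
$$

Call an epoch *early* if $s=0$ or $r_+<R$. Call any other epoch *late* if $r_-\ge R$, and *middle* if $r_-<R\le r_+$. Both radii are non-decreasing within a phase, so the types occur in the order early, middle, late.

**Early epochs.** Consider the last early epoch of a phase, with parameters $s$ and $\tau$. The early rounds of the phase, except the very last one, have total loss at most $2s$, while $m_t(u)\ge0$. In the last one, $\|z_t\|\le R$, so the regret is at most $2R\|\tilde g_t\|\le8Rv$.

By the definition of $r_+$, either $s\le Rv$ or $S_{\tau-1}<R^2/\gamma$. The values of $s$ in different phases count disjoint rounds. Hence those of the second kind sum to at most $R^2/\gamma$. By (12), the total regret in early epochs is $\lesssim R^2/\gamma+R\sqrt{V_n}$.

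**Late epochs.** By (14) and (15), the regret of an epoch to expert $r_-$ is at most $2\delta$. By (13), its regret to $u$ is at most $14\delta\le14\varepsilon s/64$. By (12), these terms sum to at most $\varepsilon S_n/2$.

**Middle epochs.** Let $r=\lceil R\rceil_2\le2R$. Expert $r$ runs without interruption through the middle epochs of a phase. By (12) and (13), its total regret to $u$ in these epochs, over all phases, is $\lesssim R\sqrt{V_n}$. It remains to compare the algorithm with this expert.

Fix a middle epoch $I$ and write $r=r_k$, where $k\ge1$. Define
$$
\mathcal R_I=\sum_{t\in I}\big(\ell_t-m_t(y_t^r)\big),\qquad M=r\min\big\{v,\ 2^{-\beta k}v^\beta A^{1-\beta}\big\}.
$$
We claim that
$$
\mathcal R_I\lesssim kM. \tag{16}
$$

*Step 1: scale estimates.* Since $K\ge1$, we have $r_-=\lceil\varepsilon s/(128v)\rceil_2$. Therefore
$$
\varepsilon s\le128\delta=128\cdot2^{-k}rv,\qquad\varepsilon\le256\cdot2^{-k}.
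$$
Also, $N^{1-\beta}=T^{-\beta/2}A^{1-\beta}\le\varepsilon^\beta A^{1-\beta}$. Combining these facts with $v\le A$ and $G_{t-1}\le\min\{2v,(2v)^\beta N^{1-\beta}\}$ gives, for $t\in I$,
$$
\delta\le M,\qquad rG_{t-1}\lesssim M,\qquad s^\beta(rN)^{1-\beta}\lesssim r\,2^{-\beta k}v^\beta A^{1-\beta}. \tag{17}
$$

*Step 2: choice of a gate.* Let $j\ge0$ be the smallest integer with $2^j\delta\ge\max\{M,8rG_{t-1}\}$ for all $t\in I$. This maximum is at most $16rv=2^{k+4}\delta$, so gate $(k,j)$ exists. It stays open throughout $I$. By (17), its rate $\eta$ and initial weight $p_1$ satisfy
$$
M\le1/\eta\lesssim M,\qquad\ln(1/p_1)\le(3k+8)\ln2\le8k .
$$
Apply (14) to this gate and all later ones, and then use (6) and (15). We get
$$
\mathcal R_I\le2\delta+\frac{8k}\eta+\eta\sum_{t\in I}c_ta_t. \tag{18}
$$

*Step 3: the variance.* Let $\underline m_t\ge0$ be the minimum of $m_t$ on the ball of radius $r_+\le2s/v$. This ball contains all points used in the epoch, and by (11), $m_t$ varies on it by at most $16s$. The rounds of $I$ before its last one have total loss at most $s$. Thus
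$$
\mathcal R_I+\sum_{t\in I}\big(m_t(y^r_t)-\underline m_t\big)=\sum_{t\in I}(\ell_t-\underline m_t)\le17s. \tag{19}
$$
In particular $\mathcal R_I\le17s$. So (16) holds if $s\le8k/\eta$, and it is trivial if $\mathcal R_I\le0$.

In the remaining case, $(-a_t)_+\le m_t(y_t^r)-\underline m_t$ and (19) give $\sum_{t\in I}(-a_t)_+\le17s$. By (7), $\sum_{t\in I}|c_t|\le70s$. Recall that $|c_t|\le|a_t|\le2r\|\tilde g_t\|$. From (11) we get $\sum_{t\in I}c_ta_t\le76r^2v^2$, and Hölder's inequality gives
$$
\sum_{t\in I}c_ta_t\le\sum_{t\in I}|c_t|^{1-\nu}|a_t|^{1+\nu}\le(70s)^{1-\nu}(2rN)^{1+\nu}\lesssim\big(s^\beta(rN)^{1-\beta}\big)^2 .
$$
By (17), these two bounds imply $\sum_{t\in I}c_ta_t\lesssim M^2$. Substituting in (18) proves (16).

*Step 4: summation.* Between consecutive middle epochs of a phase, $r_-$ at least doubles. Hence each $k\le\log_2(256/\varepsilon)$ occurs at most once per phase. Over this range, $\sum_kk\lesssim\lambda$ and $\sum_kk2^{-\beta k}\lesssim\beta^{-2}$. By (16) and (12),
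$$
\sum_I\mathcal R_I\lesssim R\sum_{\text{phases}}\min\{\lambda v,\ \beta^{-2}v^\beta A^{1-\beta}\}\lesssim R\min\{\lambda\sqrt{V_n},\ \beta^{-3}A\}\lesssim RW_n .
$$
Adding the contributions of the three types of epochs proves the theorem. ∎

## Appendix B. Proofs for Section 5

### Proof of Theorem 2

**Kept rounds.** Let $P_n=\sum_{t\le n}q_t\rho_t\le S_n$. Since $q_t\le G_n$ for $t\le n$,
$$
\frac{2P_n}\gamma=Q_n^2-\sum_{t\le n}q_t^2\ge Q_n(Q_n-G_n),\qquad\text{so}\qquad Q_n\le G_n+\sqrt{2P_n/\gamma}. \tag{20}
$$
Hence $RQ_n\le RG_n+2R^2/\gamma+P_n/4$.

Let $U_n'\le U$ be the loss of $u$ in the kept rounds up to $n$. Theorem 1 and Lemma 3 give
$$
S_n\le U_n'+\frac\varepsilon2S_n+\frac{P_n}4+D_n,\qquad D_n=C\Big(\frac{R^2}\gamma+RW_n\Big).
$$
Using $\varepsilon\le1$ and $P_n\le S_n$, we obtain
$$
S_n\le4(U+D_n)\lesssim U+R^2/\gamma+\lambda R\sqrt{V_n}. \tag{21}
$$
Substituting the first inequality of (21) back, the regret in kept rounds is
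$$
S_T-P_T-U_T'\le2\varepsilon U+3D_T-\tfrac34P_T. \tag{22}
$$

**Discarded rounds.** The gradient norms in these rounds more than double each time, so they sum to at most $2G_T$. By convexity, these rounds contribute regret at most $2G_T(R+X)$, where $X=\max_t\|x_t\|$. We bound $G_TX$ in two ways.

First, $X\le\gamma Q_T$, so (20) gives
$$
2G_TX\le2\gamma G_T^2+2G_T\sqrt{2\gamma P_T}\le6\gamma G_T^2+\tfrac12P_T. \tag{23}
$$

Second, whenever $z_t\ne0$, (11) gives
$$
\|x_t\|\le r_+\le4\min\big\{S_{t-1}/\sqrt{V_{t-1}},\ \sqrt{\gamma S_{t-1}}\big\}.
$$
By (21), either $S_{t-1}\lesssim\lambda R\sqrt{V_{t-1}}$ or $S_{t-1}\lesssim U+R^2/\gamma$. Therefore $X\lesssim\sqrt{\gamma U}+\lambda R$.

We have $\lambda G_T\le\lambda A$. For $\nu<1$, since $1/2-\theta\ge(1-\nu)/4$, we also have
$$
\lambda G_T\le\ln^2(e\sqrt T)\,T^{\theta-1/2}A\lesssim(1-\nu)^{-2}A.
$$
Thus $\lambda G_T\lesssim\Lambda A$, and
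$$
G_TX\lesssim G_T\sqrt{\gamma U}+\Lambda RA. \tag{24}
$$
Add the regret of the discarded rounds to (22), once using (23) and once using (24). In the first case the negative term of (22) absorbs $P_T/2$. Since $G_T\le W_T\le\Lambda A$, the smaller of the two resulting bounds is the claim. ∎

### Proof of Theorem 3

Let $Y=\sum_th_t(x_t)$, $U=\sum_th_t(u)$, $\kappa=L^{1/(1+\nu)}$ and $a=\Lambda R\kappa T^{1/2-\theta}$. Self-boundedness gives $G_T\le N\le\kappa Y^\theta$. By Theorem 2,
$$
Y-U\lesssim\varepsilon U+\frac{R^2}\gamma+aY^\theta+\min\big\{\gamma\kappa^2Y^{2\theta},\ \kappa\sqrt{\gamma U}\,Y^\theta\big\}. \tag{25}
$$
We show that this implies
$$
Y-U\lesssim\varepsilon U+\frac{R^2}\gamma+aU^\theta+a^{1+\nu}+\Psi(\gamma,U). \tag{26}
$$
If $U=0$, the minimum in (25) vanishes and can be ignored below. If $U>0$, put $\omega=\gamma\kappa^2U^{2\theta-1}$, so that $\Psi(\gamma,U)=U\min\{\omega,\omega^{(1+\nu)/2}\}$.

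Suppose first that $Y\le2U$. Then $aY^\theta\lesssim aU^\theta$, and the minimum in (25) is $\lesssim U\min\{\omega,\sqrt\omega\}\le\Psi(\gamma,U)$. This gives (26).

Suppose next that $Y>2U$. Then $Y\le2(Y-U)$, so $Y$ is at most a constant times one of the four terms on the right of (25).

- For the first two terms, (26) is immediate.
- For the third, $Y\lesssim aY^\theta$ gives $Y\lesssim a^{1+\nu}$.
- For the fourth, its second entry gives $Y\lesssim L(\gamma U)^{(1+\nu)/2}=U\omega^{(1+\nu)/2}$. Its first entry gives $\omega\ge\gamma\kappa^2Y^{2\theta-1}\gtrsim1$, so $\omega^{(1+\nu)/2}\lesssim\omega$. Hence $Y\lesssim\Psi(\gamma,U)$.

This proves (26) on almost every sample path.

The right side of (26) is concave in $U$, and $\mathbb E[U]=TH(u)$. Since $x_t$ is determined before $\xi_t$ is drawn, $\mathbb E[Y]=\sum_t\mathbb E[H(x_t)]$. Apply Jensen's inequality, divide by $T$, and use
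$$
\frac{a(TH(u))^\theta}T=\frac{\Lambda\sigma R}{\sqrt T},\qquad
\frac{a^{1+\nu}}T=L\Big(\frac{\Lambda R}{\sqrt T}\Big)^{1+\nu},\qquad
\frac{\Psi(\gamma,TH(u))}T=\Psi(\gamma_T,H(u)).
$$
This is the stated bound. ∎
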